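# A Randomized Index Theorem for Bandit Problems with Mortal Arms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study discounted Bandit problems with independent arms, in which an arm is observably lost with one fixed probability per period when in use and another when idle. Suppose that use never lowers this probability. We prove that multiplying each Gittins index by an independent random weight, drawn once, secures at least $1-1/e$ of the optimal value, under any matroid constraint on the arms used together. The bound holds even against the relaxed problem in which each period's constraint is imposed in expectation, and against that benchmark no strategy can guarantee more. By contrast, as the discount factor tends to one, no deterministic time-invariant index guarantees more than half of the optimal value. With switching costs, indices built from a solution of the relaxed problem still secure $1-1/e$. With arbitrary failure probabilities and a limit on the number of arms in use, a strategy of a different kind secures $1/24$.

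## 1. Introduction and Summary

This paper concerns Bandit problems in which opportunities disappear while the decision-maker is occupied elsewhere. Banks and Sundaram (1991) observed that the index theorem of Gittins and Jones (1974) survives when an arm can die *while in use*. They closed with an example in which it fails because an arm can also die *while idle*. Their labor-market interpretation makes this second possibility hard to set aside, since a firm can go bankrupt whether or not a given worker is employed there. We ask how much of the index theorem remains.

The model is described in section 2. Arms are independent Markov processes with bounded rewards, and discounting is geometric with factor $\delta$. Arm $k$ fails with probability $\lambda_k$ in a period of use, and with probability $\mu_k$ in an idle period. Failure is observed, and a failed arm is worthless. The decision-maker may use one arm at a time, or up to $m$ arms, or more generally any independent set of a matroid.

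Section 3 contains the main result, which assumes $\mu_k\le\lambda_k$. This covers both failure in use only and failure regardless of use. The Gittins index strategy earns at least $1/(1+\delta)$ of the optimal value, and this is sharp. As $\delta\to1$, no deterministic time-invariant index guarantees more than $1/2$, even if it takes $\mu_k$ into account. Randomization removes this barrier. If each Gittins index is multiplied by an independent random weight, drawn at the outset, the index strategy earns at least
$$\Gamma=1-1/e$$
of the optimal value. It needs no knowledge of the $\mu_k$. It even earns the fraction $\Gamma$ of the standard period-by-period relaxation bound, which is all that an *optimal* strategy can guarantee.

Section 4 adds switching costs, and so combines the two models of Banks and Sundaram (1991) with idle failure.[^1] The fraction $\Gamma$ is again attainable, using indices computed from a solution of the relaxed problem. Section 5 drops the condition $\mu_k\le\lambda_k$. Deterministic indices then have no guarantee that is uniform in $\delta$. But when up to $m$ arms may be used, a strategy that never returns to an arm earns $1/24$ of the relaxation bound.

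Our model is a restless Bandit in the sense of Whittle (1988). For such problems index strategies can be arbitrarily poor (Ghosh et al., 2022), although constant guarantees are known for certain other classes (Guha, Munagala and Shi, 2010). Glazebrook et al. (2004) and Dayanik, Powell and Yamazaki (2008) study indices for impatient tasks and for arms of uncertain availability. Chakrabarti et al. (2008) study mortal arms that are continually replaced.

The closest guarantees concern arms that are selected only once. For arms yielding a single known reward, Cygan et al. (2013) obtain the ratio $0.709$ by linear programming, and Segev (2024) gives a quasi-polynomial approximation scheme. Xu, Ghuge and Perez-Salazar (2026) obtain $\Gamma/2$ for uninterruptible tasks with general expiry times. We do not improve on these results in their own settings. Our arms may be learned about, invested in, left and resumed, and for such arms we know of no earlier constant guarantee under idle failure.

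The proof joins two known devices. One is the prevailing charge of Weber (1992). The other is the random perturbation used in online matching by Karp, Vazirani and Vazirani (1990) and Aggarwal et al. (2011), as analyzed by Devanur, Jain and Kleinberg (2013). That method has been extended to resources with many equally valuable units (Albers and Schubert, 2021; Udwani, 2021), to certain stochastic rewards (Udwani, 2023), and to matroid rank valuations (Hathcock et al., 2024). Two facts make it apply here. Weights fixed at the outset never cause an investment to be interrupted, so that rewards may be replaced by charges without loss. And a single weight per arm suffices for an arbitrary decreasing sequence of charges, with a matroid constraint in every period.

[^1]: An exact index theorem is not available there. The one stated in section 3 of the 1991 paper does not hold: Banks and Sundaram (1994) showed that no index is optimal under switching costs.

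## 2. Bandit Problems with Mortal Arms: A Description

Subsection 2.1 collects some facts on greedy selection. Subsection 2.2 defines the problem and its relaxation, and subsection 2.3 recalls the index.

### 2.1. Notation and Definitions

The arms are numbered $1,\dots,K$. The sets of arms that may be used together are called ***admissible***. They are the independent sets of a matroid in which every single arm is admissible. We write $\operatorname{rk}(A)$ for the size of a largest admissible subset of $A$, and
$$\operatorname{sp}(A)=\{k:\operatorname{rk}(A\cup\{k\})=\operatorname{rk}(A)\}.$$
In the classical case of one arm per period, every nonempty set has rank one and spans all arms.

Given priorities $q_k\ge0$, the ***greedy rule*** lists the arms of positive priority in decreasing order, with ties going to the lower number. It goes down the list and accepts each arm that keeps the accepted set admissible. We use three standard properties.

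**(G1)** A listed arm is accepted if and only if it is not in the span of the arms ahead of it.

**(G2)** For $\theta\ge0$, the number of accepted arms with priority above $\theta$ is $\operatorname{rk}\{k:q_k>\theta\}$. Consequently, the accepted set maximizes total priority among admissible sets.

**(G3)** Raising the priorities of accepted arms leaves the accepted set unchanged.

Throughout, $0^0=1$, and the successive uses of an arm are numbered from zero.

### 2.2. Bandit Problems

Dates are $t=0,1,\dots$, and the discount factor is $\delta\in(0,1)$. The following assumptions are maintained.

**(A1)** Arm $k$ has an observed state in a Borel space, an initial distribution, a transition kernel $P_k$, and a bounded measurable expected reward $r_k$ of either sign. When used in state $x$, it pays $r_k(x)$ and moves according to $P_k$. An idle arm pays nothing and keeps its state. The arms are independent.

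**(A2)** All arms are alive at date 0. At the end of each period, a living arm $k$ fails with probability $\lambda_k$ if it was used and $\mu_k$ if it was not, independently of everything else. Failure is observed, and a failed arm cannot be used.

Bayesian Bandits are included by taking the state to be the posterior. We call an arm ***one-shot*** if $\lambda_k=1$.

*Strategies:* At each date the decision-maker, or ***principal***, selects an admissible set of living arms, possibly empty, on the basis of the history and of any private randomization. The supremum of expected discounted reward over strategies is denoted $V$.

*Plans and the Relaxed Problem:* A ***plan*** for arm $k$ is a strategy for the problem in which $k$ is the only arm. Let $x_k(t)$ be the probability that the plan uses the arm at date $t$. A family of plans, one for each arm, is ***feasible*** if, for every $t$, the vector $(x_k(t))_k$ is a convex combination of indicator vectors of admissible sets. With up to $m$ arms per period, this says that $\sum_kx_k(t)\le m$.

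Let $V^R$ be the supremum of the total value of a feasible family. This is the period-by-period form of Whittle's relaxation (see Brown and Smith, 2020). We have
$$V\le V^R. \tag{2.1}$$
Indeed, given a strategy, let the plan for arm $k$ simulate the other arms privately and follow that strategy. These plans are feasible, and their values add up to the value of the strategy.

### 2.3. The Dynamic Allocation Index

Until section 5 we also assume that use does not protect an arm:

**(A3)** $\mu_k\le\lambda_k$ for every $k$.

Failure can then be split into two independent causes. First, arm $k$ has a ***lifetime*** $T_k$, with $\Pr(T_k>t)=(1-\mu_k)^t$. We call the arm ***present*** at dates $t<T_k$. Second, each use sends the arm, with probability $(\lambda_k-\mu_k)/(1-\mu_k)$, to an absorbing state $\partial$ with zero reward. (Take this probability to be zero if $\mu_k=1$.) We absorb the second cause into $P_k$. An arm is alive when it is present and not at $\partial$.

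Arm $k$ is now described by $T_k$ and an independent Markov chain $X_k(0),X_k(1),\dots$, where $X_k(n)$ is its state at use $n$. Different strategies and plans can thus be run on the same realization.

Put $\beta_k=\delta(1-\mu_k)$. The ***Dynamic Allocation Index*** (DAI), or Gittins index, is
$$\nu_k(x)=\sup_{\tau\ge1}\frac{E_x\sum_{n<\tau}\beta_k^n\,r_k(X_k(n))}{E_x\sum_{n<\tau}\beta_k^n}, \tag{2.2}$$
where $\tau$ ranges over stopping times, possibly infinite. Only its positive part will matter. A positive ratio is not lowered by stopping upon reaching $\partial$. For such stopping times, both sums are those of the original chain with discount factor $\delta(1-\lambda_k)$. Hence $\nu_k^+$ *does not depend on* $\mu_k$.

The ***DAI strategy*** applies the greedy rule to the living arms with priorities $\nu_k^+$. We quote the following result for comparison only.

**Theorem 0** *(Gittins and Jones, 1974; Banks and Sundaram, 1991, Theorem 2): If one arm may be used per period and $\mu_k=0$ for all $k$, the DAI strategy is optimal.*

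## 3. Bandit Problems with Idle Failure

Subsection 3.1 shows what goes wrong with the DAI, and subsection 3.2 modifies it. The main theorem is proved in subsection 3.3. Its sharpness is examined in subsection 3.4.

### 3.1. An Example

One arm may be used per period. There are two one-shot arms, each paying 1, with $\mu_1=0$ and $\mu_2=1$. The DAI strategy begins with arm 1, loses arm 2, and earns 1. The opposite order earns $1+\delta$.

The tie is inessential, since arm 1 could be made to pay slightly more. It is natural to try to correct the index for the risk $\mu_k$. Theorem 2 will show that, for a patient principal, no deterministic correction improves the worst case. □

### 3.2. A Randomized Index

Before play begins, draw independent weights $\psi_1,\dots,\psi_K$ from the density
$$\frac1{1-\psi},\qquad 0<\psi<\Gamma. \tag{3.1}$$
This is the distribution used by Aggarwal et al. (2011). The ***randomized index*** of arm $k$ in state $x$ is $\psi_k\nu_k(x)^+$. The ***randomized index strategy*** applies the greedy rule to the living arms with these priorities. As with the DAI, the index of an arm involves no information about any other arm.

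### 3.3. Performance of the Randomized Index Strategy

**Theorem 1** *Assume (A1)–(A3). For any number of arms, any $\delta\in(0,1)$ and any matroid of admissible sets:*

*(i) the DAI strategy earns at least $V/(1+\delta)$;*

*(ii) the randomized index strategy earns at least $\Gamma V^R$, and hence at least $\Gamma V$.*

The proof has five steps. Step 1 bounds the reward of any strategy by a sum of decreasing charges. Step 2 shows that weighted index strategies attain their own charges, and deduces (i). Step 3 defines the prices that an arm faces. Step 4 shows that an arm facing enough low prices is used often enough. Step 5 averages over the weights.

**Step 1:**

Define the ***charge*** for use $n$ of arm $k$ by
$$g_k(n)=\min_{j\le n}\nu_k(X_k(j))^+.$$
For a set $S=\{s_0<s_1<\cdots\}$ of dates before $T_k$, let
$$R_k(S)=\sum_n\delta^{s_n}r_k(X_k(n)),\qquad C_k(S)=\sum_n\delta^{s_n}g_k(n).$$
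We claim that if $S$ is the set of dates at which some strategy or plan uses arm $k$, then
$$E\,R_k(S)\le E\,C_k(S). \tag{3.2}$$
Moreover, equality holds under the following condition.

**(P)** The arm is used only when its charge is positive. If it is used at $t$, is present at $t+1$, and its charge has not fallen, then it is used at $t+1$.

Suppress $k$. For $\gamma\ge0$, let
$$F(x,\gamma)=\sup_{\tau\ge0}E_x\sum_{n<\tau}\beta^n\,[r(X(n))-\gamma].$$
The usual contraction argument shows that $F$ is bounded and measurable, and that
$$F(x,\gamma)=\max\{0,\ r(x)-\gamma+\beta PF(x,\gamma)\}. \tag{3.3}$$
The second term in braces is the supremum over $\tau\ge1$. The denominators in (2.2) lie in $[1,1/(1-\beta)]$. It follows that $F(x,\gamma)=0$ if and only if $\nu(x)\le\gamma$, and that the second term attains the maximum whenever $\nu(x)\ge\gamma$.

Put $\Phi(n)=F(X(n),g(n))$. Then $\Phi(0)=0$, and
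$$\Phi(n+1)=F(X(n+1),g(n)),$$
because either $g(n+1)=g(n)$ or both sides vanish. Let $N(t)$ be the number of uses before date $t$, and let
$$Y_t=\delta^t\,\mathbf 1\{t<T\}\,\Phi(N(t)).$$
Write $E_t$ for expectation given the history and the decision at $t$. If the arm is used at $t$, and $n=N(t)$, then (3.3) gives
$$\delta^t[r(X(n))-g(n)]+E_tY_{t+1}\le Y_t. \tag{3.4}$$
If it is not used, then
$$E_tY_{t+1}=\beta Y_t\le Y_t. \tag{3.5}$$
Take expectations and sum over $t$. Since $Y_0=0$ and $Y_t\to0$ uniformly, we obtain (3.2).

Now assume (P). At every use we have $\nu(X(n))\ge g(n)>0$, so (3.4) is an equality. If $\Phi(n)>0$, then $\nu(X(n))>g(n)$, which forces $n\ge1$ and $g(n)=g(n-1)$. By (P), a present arm is never idle in such a state. So (3.5) is an equality as well, and the claim is proved.

**Step 2:**

Fix any positive weights $\psi_k$. Consider the strategy that applies the greedy rule at each date to the priorities
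$$q_k(t)=\psi_k\,g_k(N_k(t))\,\mathbf 1\{t<T_k\}. \tag{3.6}$$
These never increase with $t$. If an accepted arm keeps its priority, the set of arms ahead of it can only shrink, so by (G1) it is accepted again. Thus (P) holds for every arm.

This strategy coincides with the one that uses the priorities $\psi_k\nu_k^+$. Indeed, an arm whose charge is zero has not been used since its index became nonpositive, so $\nu_k^+=0$. A present arm with positive charge has $\nu_k\ge g_k$. If this inequality is strict, its charge did not fall at its last use, so by (P) it is accepted. Passing from charges to indices therefore raises only the priorities of accepted arms, and (G3) applies.

Let $S_k$ be the set of dates at which this strategy uses arm $k$. By Step 1, its expected reward is $EC$, where
$$C=\sum_kC_k(S_k). \tag{3.7}$$

Part (i) now follows by a familiar argument for greedy rules. Take all $\psi_k=1$, and run any other strategy on the same realization, with sets of dates $S_k'$. Suppose that it makes use $n$ of arm $k$ at date $t$. There are two cases.

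If the DAI strategy made use $n$ of that arm before $t$, then $\delta^tg_k(n)$ is at most $\delta$ times the corresponding term of $C$. Such terms total at most $\delta C$.

Otherwise $N_k(t)\le n$, so $g_k(n)\le q_k(t)$. The arms concerned at date $t$ form an admissible set, so by (G2) such terms total at most $C$.

Hence $\sum_kC_k(S'_k)\le(1+\delta)C$. Taking expectations and applying (3.2) proves (i).

**Step 3:**

Fix the chains, the lifetimes and the weights. Let $Q(t)$ be the total priority of the arms accepted at date $t$, so that
$$C=\sum_k(1-\psi_k)C_k(S_k)+\sum_t\delta^tQ(t). \tag{3.8}$$

Run the same rule with arm $k$ removed, and mark the resulting quantities by a superscript $-k$. For all $i\ne k$ and all $t$,
$$N_i(t)\le N_i^{-k}(t),\qquad\text{and hence}\qquad q_i(t)\ge q_i^{-k}(t). \tag{3.9}$$
We prove this by induction on $t$. The only case to check is that $N_i(t)=N_i^{-k}(t)$ and $i$ is accepted in the full run. Then $i$ has the same priority in both runs. Every arm ahead of it in the run without $k$ is also ahead of it in the full run. By (G1), it is accepted in both.

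For $\theta\ge0$, let $B_t^k(\theta)=\{i\ne k:q_i^{-k}(t)>\theta\}$. Define the ***price*** faced by arm $k$ at date $t$ as
$$p_k(t)=\min\{\theta\ge0:\ k\notin\operatorname{sp}B_t^k(\theta)\}.$$
This depends only on the chains, lifetimes and weights of the *other* arms. For every admissible set $I$,
$$\sum_{k\in I}p_k(t)\le Q(t). \tag{3.10}$$
Inequalities of this kind appear in Kleinberg and Weinberg (2012). To prove this one, note that by (3.9) every $k$ with $p_k(t)>\theta$ lies in the span of $\{i:q_i(t)>\theta\}$. The number of such $k$ in $I$ is at most the rank of that set. By (G2), this rank is the number of accepted arms with priority above $\theta$. Integrating over $\theta\ge0$ gives (3.10).

**Step 4:**

We next prove the following statement.

**(D)** *Let $H\le T_k$ be finite, let $\theta\ge0$, and suppose that $\psi_kg_k(n)>\theta$. If $p_k(t)\le\theta$ for at least $n+1$ dates $t<H$, then $N_k(H)\ge n+1$.*

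Arm $k$ need not be accepted at each of these dates, since arms that it displaced earlier may still be competing with it. We therefore count uses over the whole interval.

Suppose that $N_k(H)\le n$. Then $q_k(t)>\theta$ for all $t<H$. Write
$$B_t=B_t^k(\theta),\qquad A_t=\{i\ne k:q_i(t)>\theta\},\qquad n_i=\#\{j:\psi_ig_i(j)>\theta\}.$$
In each run, count the uses made before $H$ at priority above $\theta$, first by date and then by arm. By (G2) and the monotonicity of charges,
$$\sum_{t<H}\operatorname{rk}(A_t\cup\{k\})=N_k(H)+\sum_{i\ne k}\min\{N_i(H),n_i\},$$
$$\sum_{t<H}\operatorname{rk}(B_t)=\sum_{i\ne k}\min\{N_i^{-k}(H),n_i\}.$$
Subtracting and using (3.9), we obtain
$$N_k(H)\ge\sum_{t<H}\big[\operatorname{rk}(A_t\cup\{k\})-\operatorname{rk}(B_t)\big].$$
Since $B_t\subseteq A_t$, every term is nonnegative. If $p_k(t)\le\theta$, then $k\notin\operatorname{sp}B_t$, and the term is at least one. So $N_k(H)\ge n+1$, a contradiction.

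**Step 5:**

Fix everything except $\psi_k$, and write $E_{\psi_k}$ for the average over (3.1). Let $S$ be any set of dates before $T_k$ that does not depend on $\psi_k$. Fix an integer $h\ge1$. Suppose that $S$ has $s$ dates before $h$, and arrange their prices $p_k(t)$ in increasing order as $\pi_0\le\dots\le\pi_{s-1}$.

Apply (D) with $H=\min\{h,T_k\}$ and $\theta=\pi_n$. For each $n<s$, it shows that use $n$ is made before $h$ whenever $\psi_kg_k(n)>\pi_n$. The factor $1-\psi_k$ cancels the density (3.1), so
$$E_{\psi_k}\Big[(1-\psi_k)\sum_{n<N_k(h)}g_k(n)\Big]\ \ge\ \sum_{n<s}g_k(n)\int_0^\Gamma\mathbf 1\{\psi g_k(n)>\pi_n\}\,d\psi\ \ge\ \sum_{n<s}[\Gamma g_k(n)-\pi_n].$$
Multiply by $(1-\delta)\delta^{h-1}$ and sum over $h$. Since $\sum_{h>t}(1-\delta)\delta^{h-1}=\delta^t$, this yields
$$E_{\psi_k}\big[(1-\psi_k)C_k(S_k)\big]\ \ge\ \Gamma\,C_k(S)-\sum_{t\in S}\delta^tp_k(t). \tag{3.11}$$

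Now take a feasible family of plans with total value $U$. Let $S$ in (3.11) be the set of dates chosen by the plan for arm $k$, run on the same realization of that arm. This set is determined by $X_k$, $T_k$ and the plan's private randomization. It is therefore independent of the prices $p_k(t)$. Taking expectations, summing over $k$ and using (3.2), we get
$$E\sum_k(1-\psi_k)C_k(S_k)\ \ge\ \Gamma U-\sum_t\delta^t\,E\sum_kx_k(t)p_k(t).$$
By feasibility and (3.10), $\sum_kx_k(t)p_k(t)\le Q(t)$ in every realization. Substituting in (3.8) gives $EC\ge\Gamma U$. By Step 2, $EC$ is the expected reward of the randomized index strategy. This proves (ii). □

*Remark:* Common shocks, such as a wave of bankruptcies, can be accommodated. Suppose that the lifetimes are independent of the chains but not of each other. Suppose also that, given the whole past, a present arm $k$ still disappears with probability $\mu_k$. Steps 1–4 and (3.11) are unchanged. Take $S$ in (3.11) from an arbitrary strategy, and apply (3.10) to the set it uses at each date. The guarantees $V/(1+\delta)$ and $\Gamma V$ follow as before.

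### 3.4. Sharpness of the Bounds

The example of subsection 3.1 shows that Theorem 1(i) is sharp for every $\delta$. We now consider other indices and other strategies.

A ***deterministic index rule*** assigns a real number to each description $(P,r,\lambda,\mu)$ of an arm and each state. This number may depend on $\delta$, but not on the date. The rule uses the living arm of highest index if that index is positive, and no arm otherwise. Ties go to the lower-numbered arm.

**Theorem 2** *Assume (A1)–(A3), with one arm per period.*

*(i) For every $\varepsilon>0$ there is $\delta_0<1$ such that, if $\delta>\delta_0$, every deterministic index rule earns less than $(\tfrac12+\varepsilon)V$ in some problem.*

*(ii) The infimum of $V/V^R$, over all discount factors and all problems with $V^R>0$, is $\Gamma$.*

*(iii) Enlarge the model by letting one-shot arms have arbitrary independent lifetimes. Then Theorem 1 still holds. No strategy that is not told the lifetime distributions guarantees a fraction of $V$ above $\Gamma$ over all problems and discount factors.*

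*Proof:* (i) We first ignore discounting. An arm of *type* $(w,\mu)$ is a one-shot arm that pays $w$ and has idle failure probability $\mu\in(0,1)$. A *$D$-crowd* consists of $\lceil D^2(1-\mu)^{-D}\rceil$ arms of one type. For a fixed type, as $D\to\infty$, a crowd has two properties.

First, the number of members with lifetime above $D$ is binomial with mean at least $D^2$. So with probability tending to one, a living member is available at every date up to $D$, whatever the strategy. Second, the expected number of dates $t\ge D$ at which some member is present is at most
$$\sum_{s\ge0}\min\{1,(D^2+1)(1-\mu)^s\}=O(\log D).$$

Given a type $(w,\mu)$, form a problem with $D$ arms of type $(w',\mu')=((1+\varepsilon)w,D^{-3})$, numbered first, and a $D$-crowd of type $(w,\mu)$. With probability at least $1-2/D$, all of the first $D$ arms have lifetimes above $2D$. Serving the crowd for $D$ periods and the other arms for the next $D$ periods earns $(2+\varepsilon)wD-o(D)$.

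Suppose that a rule gives $(w',\mu')$ at least as high an index as $(w,\mu)$. With probability tending to one, it uses no member of the crowd before date $D$. It therefore earns at most $(1+\varepsilon)wD+o(D)$. Fix $D\ge2$ so large that the ratio of these two bounds is below $\frac12+\varepsilon$, and call $(w',\mu')$ the successor of $(w,\mu)$.

Starting from the type $(1,\frac12)$, take successors until a type $(\bar w,\bar\mu)$ with $\bar w\ge5$ is reached. A rule that escapes all of the problems just constructed must give each type a strictly higher index than its successor. It then ranks $(1,\frac12)$ above $(\bar w,\bar\mu)$.

Confront such a rule with a $2D$-crowd of type $(1,\frac12)$ and a $D$-crowd of type $(\bar w,\bar\mu)$. It earns at most $2D+o(D)$. Serving the second crowd for $D$ periods earns at least $5D-o(D)$. For a fixed large $D$, the ratio is below $\frac12$.

We have constructed finitely many problems, none depending on the rule or on $\delta$. Discounting preserves the upper bounds, because rewards are nonnegative. The comparison strategies last a bounded number of periods, so their values converge to the undiscounted ones as $\delta\to1$. This proves (i).

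(ii) Theorem 1 gives $V\ge\Gamma V^R$. For the converse, take $n$ arms that never fail. The first use of an arm pays nothing, and reveals whether all later uses pay 1 (with probability $1/n$) or 0. Then
$$V\le\frac{1-(1-1/n)^n}{1-\delta}.$$
Let the plan for arm $k$ try it at date $k-1$, and use it from date $n$ onward if it is good. These plans are feasible, so $V^R\ge\delta^n/(1-\delta)$. Let $\delta\to1$, and then $n\to\infty$.

(iii) The only charge of a one-shot arm is the positive part of its reward, so Step 1 is immediate for such an arm. The other steps use no property of the lifetimes except independence. So Theorem 1 holds.

The upper bound is the construction of Karp, Vazirani and Vazirani (1990). Take $n$ one-shot arms paying 1, whose deterministic lifetimes are a permutation of $1,\dots,n$. For each permutation, $V\ge n\delta^n$. Now draw the permutation uniformly and conceal it. Given the history at date $t<i$, the arm with lifetime $i$ is equally likely to be any of the $n-t$ present arms. The probability that it is ever used is thus at most $\min\{1,\sum_{t<i}1/(n-t)\}$. The average of these bounds over $i$ tends to
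$$\int_0^1\min\{1,-\log(1-u)\}\,du=\Gamma.$$
Taking $n$ large and $\delta$ near one completes the proof. □

Theorem 2 leaves one constant undetermined. When all lifetimes are geometric and the benchmark is $V$ rather than $V^R$, we do not know whether some randomized index guarantees more than $\Gamma$.

## 4. Bandit Problems with Idle Failure and Switching Costs

We now enrich the arms in two ways. First, each use of arm $k$ may involve a control $u$ from a finite set, with reward $r_k(x,u)$ and kernel $P_k(\cdot\mid x,u)$. Second, switching is costly. A ***spell*** is a maximal run of consecutive periods in which an arm is used. A cost $c_k\ge0$ is paid in the first period of each spell. A cost $d_k\ge0$ is paid in the period after its last, even if the spell is ended by failure.

Plans, $V$ and $V^R$ are defined as before, net of costs, and (2.1) still holds.[^2] The idea of committing each arm to its part of a relaxed solution is due to earlier work on arms that do not fail; see Guha and Munagala (2013) and Chawla, Christou and Dang (2025).

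**Theorem 3** *Assume (A1)–(A3), with controls, switching costs and any matroid of admissible sets. Given a feasible family of plans with total value $U$, there is a strategy that earns at least $\Gamma U$. It is the randomized index strategy for auxiliary arms, each constructed from one original arm and its plan.*

The auxiliary arm follows the plan's controls but not its dates. The difficulty is to keep the index strategy from breaking a planned spell and so incurring extra costs. We do this with a fictitious deposit, which is refunded when the spell is completed.

**Step 1:**

Fix an arm, represented as in subsection 2.3, and suppress $k$. Draw the plan's private randomization at the outset, and run the plan as if $T=\infty$. Let $Z(n)$ record the randomization and the states $X(0),\dots,X(n)$. This determines the date $s(n)$ and the control of use $n$. If there is no such use, put $Z(n)=\partial$.

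Then $Z$ is a Markov chain, whose kernel we denote by $P$. The principal can advance it at any date before $T$, by using the real arm with the indicated control. The plan itself uses the arm at exactly those dates $s(n)$ that precede $T$.

Call $Z(n)$ ***locked*** if $n\ge1$ and $s(n)=s(n-1)+1$. Let $\ell$ be the indicator of the locked states, with $\ell(\partial)=0$. For a state $z\ne\partial$, with current arm state $x$ and control $u$, put
$$\hat r(z)=r(x,u)-c\,[1-\ell(z)]-\delta d\,[1-(1-\mu)P\ell(z)],$$
and let $\hat r(\partial)=0$.

Say that a strategy ***respects locks*** if it never uses $\partial$ and always uses a present arm whose state is locked. Under such a strategy, a spell can begin only at an unlocked state. It can end only if the arm disappears or the next state is unlocked. Since costs are nonnegative, the true expected payoff is at least the expected discounted sum of $\hat r$. For the plan's own dates, the two are equal.

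**Step 2:**

Let $M=\sup|\hat r|$ and $L=2M/(1-\beta)$. The auxiliary arm has chain $Z$, lifetime $T$, no switching costs, and reward
$$\tilde r=\hat r+L(\ell-\beta P\ell).$$
Under a strategy that respects locks, a locked state is used at $t+1$ exactly when the arm was used at $t$, remained present, and moved to a locked state. The initial state is unlocked. The added terms therefore cancel in expectation, so $\tilde r$ and $\hat r$ have the same expected discounted sum.

Next consider the DAI $\tilde\nu$ of the auxiliary arm. For any stopping time $\tau\ge1$,
$$E_z\sum_{n<\tau}\beta^n\tilde r(Z(n))=E_z\sum_{n<\tau}\beta^n\hat r(Z(n))+L\ell(z)-L\,E_z[\beta^\tau\ell(Z(\tau))],$$
where the last integrand is zero on $\{\tau=\infty\}$. If $z$ is unlocked, this gives $\tilde\nu(z)\le M$. If $z$ is locked, stopping at the first unlocked state gives
$$\tilde\nu(z)\ge-M+L(1-\beta)=M.$$
The charge starts at or below $M$, so it never falls at a locked state. Also $\tilde\nu(\partial)=0$. By (P), the randomized index strategy respects locks.

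**Step 3:**

The dates $s(n)$ define a feasible family of plans for the auxiliary arms. These plans respect locks, so by Steps 1 and 2 their total value is $U$. By Theorem 1(ii), the randomized index strategy earns at least $\Gamma U$ in the auxiliary problem. Since it too respects locks, its true expected payoff is at least as large. □

[^2]: With finitely many states and up to $m$ arms per period, the best feasible family of plans that stop by date $H$ solves a linear program of size polynomial in $H$ and the data. The loss from this truncation vanishes geometrically in $H$.

## 5. Bandit Problems with Arbitrary Failure Probabilities

We finally drop (A3), and so allow an unanswered job offer to vanish faster than a job that is held. Subsection 5.1 shows that a constant fraction of the relaxation bound remains attainable. Subsection 5.2 shows that deterministic index rules cannot attain one.

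### 5.1. A Strategy without Recall

**Theorem 4** *Assume (A1) and (A2), with arbitrary $\lambda_k,\mu_k\in[0,1]$ and up to $m$ arms per period. Allow controls and switching costs as in section 4. Given a feasible family of plans with total value $U$, there is a strategy that uses each arm for at most one spell and earns at least $U/24$.*

We decompose each plan into uninterrupted jobs, sample the jobs, and bound the delay that each one suffers. The last step uses truncated lengths, in the manner of Dean, Goemans and Vondrák (2008). We do not claim that the constant is sharp.

**Step 1:**

Fix an arm, and run its plan with idle failure switched off. Failure in use remains possible. Let $y(n)$ be the number of idle periods before use $n$, with $y(n)=\infty$ if there is no such use. Thus $y(n)$ is nondecreasing and is known before use $n$ is made. With idle failure restored, use $n$ takes place at date $n+y(n)$, with conditional probability $(1-\mu)^{y(n)}$.

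Let $\rho(n)$ be the reward of use $n$, less $c$ if it begins a spell, and less $\delta d$ if it ends one. Idle failure cannot cut a spell short. So with $\beta=\delta(1-\mu)$, the value of the plan is
$$U_k=E\sum_{n:\,y(n)<\infty}\beta^{y(n)}\delta^n\rho(n).$$
For $a=0,1,\dots$, let
$$\tau(a)=\#\{n:y(n)\le a\},\qquad v_k(a)=E\sum_{n<\tau(a)}\delta^n\rho(n).$$
Since $\beta^y=\sum_{a\ge y}(1-\beta)\beta^a$, we have
$$U_k=\sum_{a\ge0}(1-\beta_k)\beta_k^a\,v_k(a). \tag{5.1}$$

***Job*** $a$ consists of making the uses $n<\tau(a)$ in consecutive periods, with the plan's controls. Its expected payoff, discounted to its start, is at least $v_k(a)$. This is because its only costs are one entry and at most one exit, and $v_k(a)$ includes these at the same uses.

**Step 2:**

Think of the principal as having $m$ servers. Independently, each arm $k$ is assigned to a uniformly chosen server, and receives the label $a$ with probability
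$$\tfrac1{12}(1-\beta_k)\beta_k^{a/2},\qquad a=0,1,\dots$$
These probabilities sum to at most $1/6$. The arm is discarded if it receives no label, or a label with $v_k(a)<0$.

Each server considers its arms in increasing order of label, with ties going to the lower number. Suppose that it reaches arm $k$, with label $a$, at date $t$. If $t\le a/2$ and the arm is alive, it carries out job $a$ with probability $(1-\mu_k)^{a/2-t}$. In all other cases it passes at once to the next arm.

Given the labels and servers, the date $t$ depends only on the preceding arms. Arm $k$ has been idle until then, and is alive with probability $(1-\mu_k)^t$. Thus, conditional on any $t\le a/2$, the job is started with probability exactly $(1-\mu_k)^{a/2}$, independently of how it will unfold.

**Step 3:**

Condition on the server of arm $k$ and on its label $a$, and put $u=\lfloor a/2\rfloor+1$. For $i\ne k$, let $J_i$ be the time that this server spends on arm $i$ before reaching $k$. Arm $k$ is not reached by date $a/2$ only if $\sum_i\min\{J_i,u\}\ge u$.

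Write $z_i=\sqrt\delta\,(1-\mu_i)$. By Step 2,
$$E\min\{J_i,u\}\le\frac1{12m}\sum_{b\le a}(1-\beta_i)\,z_i^{\,b}\ E\sum_{n<u}\mathbf 1\{y_i(n)\le b\}.$$
Now $1-\beta_i\le1-z_i^2\le2(1-z_i)$, so that
$$\sum_{b\ge y}(1-\beta_i)z_i^{\,b}\le2(1-\mu_i)^y.$$
Interchanging the sums, we obtain
$$E\min\{J_i,u\}\ \le\ \frac1{6m}\,E\sum_{n<u:\ y_i(n)\le a}(1-\mu_i)^{y_i(n)}\ \le\ \frac1{6m}\sum_{t<u+a}x_i(t).$$
By feasibility, the sum over $i$ is at most $(u+a)/6$, which is at most $u/2$. By Markov's inequality, arm $k$ is reached by date $a/2$ with probability at least $1/2$.

The expected payoff from arm $k$ is therefore at least
$$\sum_a\tfrac1{12}(1-\beta_k)\beta_k^{a/2}\cdot\tfrac12\,(1-\mu_k)^{a/2}\,\delta^{a/2}\,v_k(a)^+=\tfrac1{24}\sum_a(1-\beta_k)\beta_k^a\,v_k(a)^+.$$
By (5.1), this is at least $U_k/24$. Summing over $k$ completes the proof. □

### 5.2. An Example

Let one arm be used per period, without switching costs, and put $w=(1-\delta)^{-1/2}$. Arm A pays 1 at every use, and has $\lambda=0$ and $\mu=1$. Arm B is a one-shot arm that pays $w$ and has $\mu=0$. Consider any deterministic index rule.

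Suppose that the index of B is at least that of A. Take one arm of each kind, with B numbered first. The rule loses A and earns at most $w$, whereas using A forever earns $w^2$.

Suppose instead that the index of A is higher. Take A together with many copies of B. The rule either uses A forever or uses nothing, and so earns at most $w^2$. Using the copies of B in turn earns nearly $w^3$.

Thus, without (A3), no deterministic index rule guarantees more than the fraction $\sqrt{1-\delta}$ of the optimal value. □
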